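# HIDDEN HANDS ARE EASIER TO CERTIFY THAN OPEN HANDS IN SINGLE-CARD SHEDDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tactical audits of shedding games use two solvers. One decides whether a player can force a win on the realized deal. The other pools the opponents' cards and seeks one strategy that wins on every hidden deal. We ask which problem is harder to solve. For single-card play, the usual ordering of perfect and imperfect information is reversed. With any number of opponents, one explicit deal determines the pooled certificate of a player on lead, and the certificate can be decided in linear time. Deciding the winner of a given deal is PSPACE-complete under the Tien Len passing rule and NP-hard under the Big Two rule. Both lower bounds use one totally ordered suit and at most sixteen cards per opponent. Unless P = NP, the known efficient solution of the two-player game therefore extends to many hidden hands but not to many open ones. We also show that pooling is exact for observable strategies. A nine-card Big Two endgame shows that, once pairs are allowed, an action can win on every deal without being certified.

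## 1 INTRODUCTION

A card player can discard a forced win that she had no way to recognize. *Certifying Tactical Mistakes in Self-Play Reinforcement Learning* (Anonymous, 2027) separates these cases from recognizable mistakes by solving two games. The true-deal game reveals every hand. The pooled game lets each opponent draw on all unseen cards, up to the number it holds. That paper solves both by search and uses the pooled game as a conservative test. It also observes that, in an enumerable sample, all 328 positions won on every deal pass this test.

Pooling makes the game harder to win. Does it make the game harder to solve? General results suggest that it should, since hiding information usually raises complexity and a pooled certificate covers exponentially many deals. We answer the question for single-card play, the part of the rules shared by Big Two, Tien Len and Daihinmin.

The answer turns on who holds which card. In the pooled game, the seat with the fewest cards can do the work of the whole coalition. On a fixed deal, cards are tied to seats, and scheduling those seats can encode a quantified Boolean formula. Table 1 gives the resulting separation.

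| Can the focal player, on lead, force first place… | Tien Len passing | Big Two passing |
|---|---|---|
| on a given deal? | PSPACE-complete | NP-hard, in PSPACE |
| on every deal, seeing the deal? | linear time | linear time |
| on every deal, without seeing it? | linear time | linear time |

Table 1: Single-card play, with sorted cards and the number of seats part of the input. The last two questions always have the same answer.

The paper makes three contributions:

- We reduce the single-card pooled game to one explicit deal, which gives a closed-form certificate for any number of seats.
- We prove that true-deal play, and with it the audit's throw and denial labels, is intractable in the same game.
- We show that pooling loses no observable winning strategy, and that the agreement with deal-by-deal analysis can fail once pairs are allowed.

## 2 Related work

**Planning with hidden information.** Frank & Basin (1998) identify strategy fusion, the error of combining incompatible plans for different deals. Sturtevant & Korf (2000) study paranoid search. Bethe (2010) and Edelkamp (2021) certify wins against strengthened opponents. The pooled shedding game and its soundness are due to Anonymous (2027). For general classes of games, imperfect information raises the complexity of guaranteeing an outcome (Reif, 1984; Li et al., 2025). We give a natural family in which hiding the deal lowers it.

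**Single-card shedding.** Nishino (2007) introduced Tanhinmin, the open-hand, single-card form of Daihinmin. The closest results to ours are those of Kiya, Ohto and Ono. They solve the two-player game in linear time by comparing two matching numbers (Kiya et al., 2021), and study which oracles let a player recover a winning strategy against one hidden hand (Kiya et al., 2022). Our upper bound uses their criterion; the reduction from many pooled opponents is new. We know of no earlier hardness result for multiplayer single-card shedding.

**Complexity of card games.** Two-player single-suit whist has an efficient solution (Wästlund, 2005), while trick-taking with many suits is PSPACE-complete (Bonnet et al., 2013). Weed (2015) proves hardness for a multiplayer form of War. Our reductions borrow Paired SAT (Gledel et al., 2024) and the ring construction for exact cover (Garey & Johnson, 1979).

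## 3 Setting and certificates

Seats $0,1,\dots,m$ act in cyclic order. Seat $0$ is the focal player, and the others form a coalition. Hands are disjoint nonempty subsets of a totally ordered deck.

The seat on lead must play a card, which opens a *trick*. Each following seat plays a higher card or passes. The last seat to play owns the table. When the turn returns to the owner, the table is cleared and the owner leads. The focal player wins if she empties her hand first.

We treat two passing rules. Under *re-entry*, as in Big Two, a seat may play after passing. Under *lockout*, the customary rule of Tien Len, a seat that passes must keep passing until the trick ends.

A *round* consists of the turns of seats $1,\dots,m$ between two focal turns. Its last card, if any, is its *closing card*. Each seat plays at most one card per round.

**Three sets of winning actions.** An information state $I$ specifies the focal hand $X$, the pool $Y$ of unseen cards, the counts $c_1,\dots,c_m$, and the public state of the trick. Let $\mathfrak D(I)$ contain all splits of $Y$ with these counts.

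Following Anonymous (2027), $A^+(s)$ is the set of actions that force a win on deal $s$. The set $A^{\rm pool}(I)$ contains those that force a win when each opponent may play any remaining pool cards within its count. Define also

$$A^{\rm all}(I)=\bigcap_{s\in\mathfrak D(I)}A^+(s).$$

An action outside $A^+(s)$ is a *denial*. It is a *throw* if, in addition, $A^+(s)\neq\varnothing$.

Pooled soundness gives $A^{\rm pool}(I)\subseteq A^{\rm all}(I)$. The following elementary converse shows that any gap between these sets is strategy fusion. It also applies to games with multi-card combinations.

**Proposition 3.1** (Pooling is exact)**.** *Suppose that the legality of playing held cards, or of passing, does not depend on the other cards in the hand. Then $a\in A^{\rm pool}(I)$ if and only if $a$ begins a strategy that uses only the focal player's observations and wins on every deal in $\mathfrak D(I)$.*

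All proofs appear in Appendix A.

**Running example: nine unseen cards**

In Big Two, the focal player leads from $\{4,Q,2\}$, where $2$ ranks highest. The pool is $\{3,5,6,7,8,9,10,J,K\}$ and the counts are $(3,2,4)$. Nobody can form a combination. There are $1{,}260$ deals, and the next section shows that one of them decides every lead.

## 4 One deal decides the pooled certificate

Represent cards by positive numbers and an empty table by $0$. Let $\mu(A,B)$ be the largest number of disjoint pairs $(a,b)\in A\times B$ with $a>b$. A greedy scan computes it in linear time from sorted lists. Write $A^-$ for $A$ without its lowest card, and $A\pm x$ for insertion or deletion.

The *duel* $(X,Z,t)$ is the two-player game in which the mover holds $X$, the opponent holds $Z$, and the table shows $t$.

**Lemma 4.1** (Duel criterion; Kiya et al., 2021)**.** *The mover wins $(X,Z,t)$ if and only if $\mu(X,Z^-+t)>\mu(Z,X^-)$.*

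Appendix A.2 includes a proof, together with a consequence that we need: a winning mover who has a legal card has a winning card.

**Theorem 4.2** (A single worst deal)**.** *Consider a focal decision under either passing rule. Let $c=\min_jc_j$, and suppose that some seat $j^*$ with count $c$ is not locked out. Let $Y^*$ be the $c$ highest pool cards, and let $s^*$ be any deal that gives $Y^*$ to $j^*$. For every legal card $x$, the following are equivalent:*

*(a) $x\in A^{\rm pool}(I)$;*

*(b) $x\in A^{\rm all}(I)$;*

*(c) $x\in A^+(s^*)$;*

*(d) $X=\{x\}$, or $\mu\big(Y^*,(X-x)^-+x\big)\le\mu\big(X-x,(Y^*)^-\big)$.*

*In particular, on lead, $A^{\rm pool}(I)=A^{\rm all}(I)=A^+(s^*)$, and this set is nonempty exactly when*

$$\mu\big(X,(Y^*)^-+0\big)>\mu(Y^*,X^-).\tag{1}$$

The hypothesis on $j^*$ always holds on lead, and it always holds under re-entry. If (1) fails, the focal player loses on $s^*$ even when she sees it. Thus (1) decides both of the last two rows of Table 1.

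**Why the other seats do not help.** The focal player imagines one opponent holding $Y^*$. Whenever the coalition closes a round, this opponent plays a card at least as high. It sheds at least as fast as every real seat, and its remaining cards dominate the remaining pool. Lockout needs extra care, because opponents can raise one another after she passes. She avoids this danger by passing only when she has no legal card.

**Running example continued: the decisive deal**

The two-card seat receives $Y^*=\{J,K\}$. For each of her three leads, the left side of (d) equals $1$. The right side equals $1$ for the four and the queen, and $0$ for the two. Hence $A^{\rm pool}(I)=\{4,Q\}$.

**Pairs break the equivalence.** Theorem 4.2 makes the agreement observed by Anonymous (2027) a necessity at single-card leads. It is not a necessity in full Big Two, even within that study's limit of nine unseen cards.

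**Proposition 4.3** (Fusion with four unseen cards)**.** *In Big Two or Tien Len with the usual combinations, let the focal player lead from $\{5,9,9,A,2\}$ against the pool $\{3,4,K,K\}$ with counts $(2,1,1)$. Leading the two belongs to $A^{\rm all}(I)$, but $A^{\rm pool}(I)=\varnothing$.*

## 5 Hardness of the true-deal audit

The worst deal is easy to solve because one opponent holds every card that matters. Other deals can require the seats to cooperate.

**Theorem 5.1** (Lockout)**.** *Under lockout, deciding whether the focal player on lead wins a given single-card deal is PSPACE-complete, even if each opponent holds at most $16$ cards.*

**Theorem 5.2** (Re-entry)**.** *Under re-entry, the same problem is NP-hard, even if each opponent holds at most $15$ cards.*

**Corollary 5.3** (Audit labels)**.** *Under lockout, recognizing throws and recognizing denials are PSPACE-complete. Under re-entry, they are NP-hard and coNP-hard, respectively.*

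**How lockout encodes quantifiers.** In our construction, the focal player loses if she ever passes. To exhaust her answers, the coalition must play all of its strong cards within a fixed number of tricks. Lockout normally confines a trick to one seat's strong cards. However, a seat can stay active by playing a weak card, which lets a later seat contribute one strong card.

Saving enough tricks in this way is an exact-cover problem. The focal player can also interrupt one of two designated seats, removing its set from the cover. A successful coalition must commit to a set of its own in the trick that reveals her choice. These paired choices simulate alternating quantifiers.

**How re-entry encodes packing.** Here the focal player decides which opponents may win tricks. She can stop each group of three seats with either six strong answers or seven weak ones. Her answers suffice exactly when the groups stopped in the first way can form an exact cover.

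## 6 Conclusion

In single-card shedding, a lead can be certified against all hidden deals by comparing two matching numbers. Deciding whether it wins on the realized deal can be PSPACE-complete. An audit of these games therefore meets its computational obstacle in the true-deal labels, while the certified leads that it can reuse for training remain cheap.

Our lower bounds let the number of seats and the focal hand grow. The complexity for four seats is open, as is PSPACE-hardness under re-entry. Theorem 4.2 does not label passes, or decisions at which every shortest seat is locked out.

# A Proofs

### A.1 Exactness of pooling

*Proof of Proposition 3.1.* Every public play on a real deal is legal in the pooled game; this is the soundness argument of Anonymous (2027).

Conversely, take any pooled play. Give each opponent the cards it played, and distribute the unplayed cards so as to complete the initial counts. The same public play is legal on this deal, because no move's legality depends on the rest of the hand.

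The pooled plays are therefore exactly the public plays that occur on some deal. A strategy that depends only on $I$ and the public history wins all of the former if and only if it wins all of the latter. □

### A.2 The duel

*Proof of Lemma 4.1.* Put $\alpha=\mu(X,Z^-+t)$ and $\beta=\mu(Z,X^-)$. We use backward induction. If $X$ is a single legal card, the mover wins and $\alpha=1>0=\beta$. Otherwise, by induction, a legal card $x$ wins exactly when

$$\mu\big(Z,(X-x)^-+x\big)\le\mu(X-x,Z^-).\tag{2}$$

A pass, when allowed, wins exactly when $\mu(Z,X^-+0)\le\mu(X,Z^-)$. The left side is $\min\{|Z|,\beta+1\}$ and the right side is less than $|Z|$. Thus a pass wins exactly when

$$\beta<\mu(X,Z^-).\tag{3}$$

List $X$ as $x_1<x_2<\cdots$. The set $(X-x)^-+x$ equals $X^-$ if $x\ne x_1$, and equals $X-x_2$ if $x=x_1$. So the left side of (2) is at least $\beta$, with equality when $x\ne x_1$.

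The right side of (2) is at most $\alpha-1$, since $x$ can be matched to $t$. Equality holds for the lowest legal card, because an exchange makes a maximum matching pair that card with $t$. Consequently, either (2) or (3) implies $\alpha>\beta$.

Now assume $\alpha>\beta$. If no card is legal, then $\alpha=\mu(X,Z^-)$ and passing wins. If the lowest legal card is not $x_1$, it satisfies (2). Finally, suppose that $x_1$ is legal and $x_2$ does not win. Then

$$\mu(X-x_2,Z^-)<\beta\le\alpha-1=\mu(X^-,Z^-).$$

For disjoint $A$ and $B$, König's theorem gives

$$\mu(A,B)=\min_\theta\big(|A\cap(\theta,\infty)|+|B\cap(-\infty,\theta)|\big),$$

where $\theta$ avoids card values. The sums for $A=X-x_2$ and $A=X^-$ differ only when $x_1<\theta<x_2$, and there the first is at least $|X|-2$. The strict inequality thus forces $\mu(X^-,Z^-)=|X|-1$, so $x_1$ satisfies (2). □

**Voluntary passes are unnecessary.** Suppose that passing wins and some card is legal. Then the highest card $x$ is legal. Either it is the mover's last card, or $x\ne x_1$ and (3) gives $\mu(X-x,Z^-)\ge\beta$. In both cases $x$ wins.

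### A.3 Reduction to one deal

*Proof of Theorem 4.2.* The case $X=\{x\}$ is immediate. Otherwise, Lemma 4.1 shows that (d) says precisely that $x$ wins the duel against $Y^*$. Soundness gives (a)⇒(b), and (b)⇒(c) is trivial.

For (c)⇒(d), let every opponent except $j^*$ always pass. After $x$ is played, these seats never own the table, so they never have to lead. A pass by either remaining player ends the trick. The resulting game is the duel.

For (d)⇒(a), the focal player maintains a shadow hand $Z$, initially $Y^*$. From now on she passes only when none of her cards beats the table. We maintain three properties at the start of every round:

1. $|Z|$ is at most every opponent's count.
2. For $i\le|Z|$, the $i$th highest card of $Z$ is at least the $i$th highest pool card.
3. She wins the duel against $Z$ with the shadow to move. The shadow faces her card if she has just played, and leads if she has just passed.

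These properties hold after she plays $x$.

Suppose first that the round contains no card. She must just have played, since after a pass the owner leads unless an earlier seat plays. Let the shadow pass. She now leads in both games and chooses a winning duel card.

Otherwise, let the closing card $y$ be the $i$th highest card of the pool at the start of the round. Let the shadow play its $\min\{i,|Z|\}$th highest card $z$. Property 2 gives $z\ge y$, so this move is legal. By property 3, $z$ is not the shadow's last card. By property 1, no opponent finishes in this round.

Property 1 persists because each seat has played at most once. For property 2, the indices below $i$ in $Z-z$ keep their shadow cards, while the corresponding pool cards can only fall. From index $i$ onward, the shadow list shifts by one place and the pool list by at least one.

Write $X$ for her current hand. She wins $(X,Z-z,z)$, and hence also $(X,Z-z,y)$, where she has at least the same moves. If no card of hers beats $y$, passing is her only duel move and so is winning. Otherwise she is not locked out, since an earlier pass in this trick would mean that she could not beat a lower card. She then plays a winning duel card, which exists by Appendix A.2. This restores property 3.

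No opponent ever finishes, and the game is finite, so she wins. Equation (1) is Lemma 4.1 applied to $(X,Y^*,0)$. □

### A.4 Fusion with pairs

*Proof of Proposition 4.3.* No unseen card beats the two or the ace. After the two, she therefore leads from $\{5,9,9,A\}$.

If the two-card seat does not hold both kings, nobody has a pair, and she plays $99$, $A$, $5$. If it holds both kings, she leads the five, which neither one-card seat can beat. She next plays the ace, either over a king or on lead, and finishes with $99$. So the two wins on every deal.

In the pooled game, the opponents pass until she first leads $5$, $9$ or $99$. This play cannot empty her hand. A one-card seat then finishes with a king, or the two-card seat finishes with both kings. □

### A.5 Problems used in the reductions

**Paired SAT.** The input is a 3-CNF formula $\varphi$ with variables in pairs $(u_i,v_i)$, $1\le i\le n$. Satisfier repeatedly selects an unused pair and sets $u_i$, after which Falsifier sets $v_i$. Satisfier wins if $\varphi$ ends true. This game is PSPACE-complete (Gledel et al., 2024). We recall the hardness argument.

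Given $\exists a_1\forall b_1\cdots\exists a_k\forall b_k\,\psi$, use the pairs $(a_i,d_i)$ for $1\le i\le k$ and $(e_i,b_i)$ for $0\le i\le k$. Conjoin to $\psi$ the equations $e_i=b_{i-1}\oplus d_i$ for $i\ge1$.

If the quantified formula is true, Satisfier wins by taking the pairs in the order $(e_0,b_0),(a_1,d_1),(e_1,b_1),\dots$. Suppose it is false. If Satisfier sets some $e_i$ while $b_{i-1}$ or $d_i$ is unset, Falsifier sets the last variable of that equation and violates it. Otherwise $a_1,\dots,a_i$ and $b_1,\dots,b_{i-1}$ all precede $b_i$, and Falsifier follows the winning universal strategy.

**From assignments to exact covers.** Let $\varphi$ have $k\ge2$ clauses. For each variable $z$, create ring elements $z[1],\dots,z[2k]$ and tips $z'[1],\dots,z'[2k]$. Its *ring triples* are

$$R_j(z)=\{z[j],z[j+1],z'[j]\},$$

with indices modulo $2k$. The *value* of $R_j(z)$ is true for odd $j$ and false for even $j$.

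Clause $h$ receives two new elements. They form a triple with $z'[2h]$ for each positive literal $z$ in the clause, and with $z'[2h-1]$ for each negative literal $\neg z$. Finally, add $(2n-1)k$ new pairs of elements, each forming a triple with every tip.

For each variable, an exact cover contains all ring triples of one value and none of the other. It thus induces an assignment. The clause elements can be covered exactly when this assignment satisfies $\varphi$, and the last pairs absorb the remaining tips. Hence the induced assignments are exactly the satisfying ones.

**Levels.** Let $\mathcal S$ be any family of triples on $\{1,\dots,E\}$, where $E=3r$. Give each triple the six *levels*

$$\Lambda(S)=\{e,\;2E+1-e: e\in S\}.$$

**Lemma A.1** (Tight packing)**.** *Take $r$ triples. Suppose that their $2E$ levels, counted with multiplicity, are assigned bijectively to $1,\dots,2E$, each to a number at least as large as itself. Then every level is assigned to itself, and the triples form an exact cover.*

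*Proof.* The levels sum to $3r(2E+1)=1+\dots+2E$. All the inequalities are therefore equalities, so each level occurs once. □

### A.6 PSPACE-completeness under lockout

Under either passing rule, every full rotation contains a played card. Games have polynomial length, and depth-first search uses polynomial space. For hardness, we construct a deal that the focal player wins exactly when Falsifier wins Paired SAT.

**The deal.** Let $\mathcal S$ be the family built from $\varphi$, on $E=3r$ elements. Call $P_i=R_1(v_i)$ and $Q_i=R_2(v_i)$ the *choice triples*. An exact cover contains only $P_i$ of the two if $v_i$ is true, and only $Q_i$ if it is false.

Give the elements $u_i[1],\,v_i'[1],\,u_i[2],\,v_i'[2]$ the numbers $4i-3,\,4i-2,\,4i-1,\,4i$. Number the other elements arbitrarily. The lowest levels of $P_i$ and $Q_i$ are then $4i-2$ and $4i$. The levels $4i-3$ and $4i-1$ occur only in ring triples of $u_i$.

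The deck is ordered as

$$\text{junk}<\text{guard card}<\text{low leads}<\text{fillers}<\text{high leads}<\text{main cards}.$$

The main cards form increasing *blocks*. First come the numbered blocks $0,1,\dots,2E+1$, and then the gate blocks $g_1,g_1',\dots,g_n,g_n'$. Within a block, coalition cards lie below focal cards. All unspecified comparisons are arbitrary.

The opponents sit in the order of the following rows. Every seat except the guard also holds one junk card. Quotas are used only in the analysis.

| Seats | Cards | Quota |
|---|---|---|
| $2E+1$ dummies | one card in block $0$ | 1 |
| A plain host for each $\ell\in\{1,\dots,2E\}$ except odd $\ell<4n$, in increasing order | a filler; one card in block $\ell+1$ | 1 |
| Choice triples $S=P_i,Q_i$ | a filler; two cards in each block of $\Lambda(S)$; one in $g_i$; one in $g_i'$ | 2 |
| All other $S\in\mathcal S$ | one card in each block of $\Lambda(S)$ | 1 |
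| Guard | the guard card | 0 |

A seat with a filler is a *host*. Its *slot* is $\ell$ if its lowest main block is $\ell+1$. Each slot $1,\dots,2E$ has exactly one host.

Set $K=2E+|\mathcal S|-r$ and $T=K+2E+1$. The quotas sum to $T+r$. The focal player is on lead and holds:

- $K+2$ low leads and $2E$ high leads, for $T+1$ lead cards in all;
- $2E$ cards in block $0$;
- as many cards as the coalition in every other numbered block;
- one card in each $g_i$ and three in each $g_i'$.

She has exactly one main card fewer than the coalition.

If she ever passes, she loses: the owner takes the trick and leads its junk card, and the guard finishes. If she never passes, no junk or guard card can be played, so she wins. Also, her answer to a main card exceeds every coalition card in that card's block. While she keeps answering, each trick therefore has at most one closing card from each block.

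**If Satisfier wins, the coalition wins.** The coalition passes throughout any trick that she opens with a main card. It never closes a round with a filler, so her lead cards can only open tricks. To finish, she must therefore complete $T$ tricks opened with lead cards while still holding another. Assume that she does not pass during the first $T-1$ of them.

In each of these $T-1$ tricks, the coalition performs a *task*. A task names a *pilot*, which at each turn plays its lowest main card that beats the table, if it has one. The other seats pass.

A task piloted by the host of slot $\ell$ may also name a *passenger*, a block-$\ell$ card of a later seat. This changes only the first round: the pilot plays its filler, and the later seat plays the passenger. Such a task needs a low lead.

There are $2E$ dummy tasks, piloted by distinct dummies, and $K$ regular tasks. On a low lead, the coalition performs the next regular task if one remains. In all other cases it performs a dummy task. At least $K$ of the first $T-1=K+2E$ lead cards are low, so every task is performed. The regular tasks come in three stages.

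1. The first $n$ tasks follow Satisfier's strategy. When it selects pair $i$ and a value for $u_i$, seat $P_i$ pilots. The passenger is the block-$(4i-3)$ card of the ring triple of $u_i$ that has this value and contains $u_i[1]$. The coalition reads Falsifier's reply as "true" exactly when $P_i$ plays its $g_i'$ card in this trick.
2. The resulting assignment satisfies $\varphi$. Fix an exact cover $\mathcal C$ that induces it; this cover contains the suppliers of the first $n$ passengers. Each remaining host pilots a task. For slot $\ell$, the passenger comes from the unique $S\in\mathcal C$ with $\ell\in\Lambda(S)$. This seat is later than the host: plain hosts precede all triples, and $Q_i$ precedes the ring triples of $u_i$.
3. Each $S\notin\mathcal C$ pilots one task without a passenger.

This gives $2E+|\mathcal S|-r=K$ regular tasks. A triple outside $\mathcal C$ pilots exactly its quota. A triple in $\mathcal C$ pilots one task fewer and supplies one passenger from each of its numbered blocks. Hence every passenger is available, and each pilot begins each task with a card in each of its numbered blocks.

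Say that a task *tries* block $b$ if its passenger lies in $b$ or its pilot begins with a card in $b$. In such a task, she answers some card in a block $\le b$ with a card in a block $\ge b$. This is clear for a passenger in $b$. In the other case, the first closing card lies in a block $\le b$, and the pilot continues to play in blocks $\le b$ for as long as her answers lie in blocks $<b$.

After all tasks, let $b$ be the highest block that still contains a coalition card. It exists because one dummy is unused. Let $d_b$ be her initial number of cards in blocks $\ge b$, minus the coalition's initial number in blocks $>b$. Each coalition card in a block $>b$ has drawn an answer from those blocks. So if at least $d_b$ tasks try $b$, she has no card left in blocks $\ge b$. We check each case.

- If $b=0$, then $d_b=2E$, and the dummy tasks try $b$.
- If $1\le b\le2E+1$, then $d_b$ is the initial number of coalition cards in $b$. Each accounts for a task, piloted by its holder or carrying it. These tasks are distinct, because a passenger's block is below all of its pilot's main blocks.
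- If $b=g_i$, then $d_b=2$, and the first tasks of $P_i$ and $Q_i$ try $b$.
- If $b=g_i'$, then $d_b=3$, and those two first tasks again try $b$. If $v_i$ is false, $P_i$ kept its $g_i'$ card and pilots a second task. If $v_i$ is true, the remaining card belongs to $Q_i$, which pilots a second task while holding it.

In trick $T$, the coalition plays a remaining block-$b$ card. She must pass, and she loses.

**If Falsifier wins, the focal player wins.** She reserves one low lead as her last card. In the *first phase*, she opens tricks with her other low leads and then with her remaining high leads. This phase has at most $T$ tricks. In the *second phase*, she opens each trick with her lowest main card, until none remain.

She answers a closing filler with a high lead. There are $2E$ of each, and fillers can appear only in tricks opened by low leads, so this is always possible.

For main cards, she uses a bijection that gives each coalition main card, except one dummy card, a higher focal *partner*. In numbered blocks, partners lie in the same block.

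She fixes the gate partners of pair $i$ when a card of $g_i$ or $g_i'$ first closes a round. At that moment she *interrupts* one of $P_i,Q_i$. The other seat's $g_i$ card receives her $g_i$ card as partner, and the remaining three gate cards receive her three $g_i'$ cards. She decides as follows.

- **Rule 1.** Suppose a ring triple of $u_i$ played the first closing card of the current trick. She gives Falsifier's strategy the move that sets $u_i$ to this triple's value. She interrupts the choice triple whose value differs from the reply.
- **Rule 2.** Otherwise, she interrupts the choice triple that did not play the gate card, and gives Falsifier's strategy an arbitrary value for $u_i$.

She answers a main card with its partner if she holds it, and otherwise with her lowest main card.

Whenever she spends a main card other than as a partner, it is her lowest main card. This has two consequences. An unplayed coalition main card with no available partner lies below all her main cards. Moreover, each answer is at least as high as the corresponding partner.

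In the second phase, each closing card exceeds the opening card, which was her lowest main card. Its partner is therefore available at the start of the trick, and she answers only with partners during the trick. So she cannot be forced to pass in this phase.

In the first phase, she can be forced to pass only when she has no main card left. Then *every coalition main card has closed a round, within at most $T$ tricks*. We assume this and derive a contradiction.

*Pilots and passengers.* After the first round of a trick, only main cards are legal. Every main card closes its round, so each later round contains at most one card. By lockout, all these cards come from one seat.

For a trick with a coalition main card, call the seat that plays the last such card the pilot. Only the first closing card can be a main card of another seat; in that case call it a passenger. The pilot must then have stayed active by playing a filler earlier in the first round. So it is a host seated before the passenger's holder. Each host carries at most one passenger, giving at most $2E=6r$ passengers.

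*The count is tight.* Define a seat's *saving* as its quota minus the number of tricks it pilots. The savings sum to at least $r$.

A dummy cannot supply a passenger, since no host precedes it. Nor can a plain host, since the earlier hosts have no higher main card to play afterward. These seats therefore have no positive saving. A triple with saving $\sigma>0$ supplies at least $\sigma$ passengers from each of its six numbered blocks. Hence the positive savings sum to at most $r$.

Equality must hold throughout. No saving is negative, and every host carries a passenger. Each triple supplies exactly $\sigma$ passengers from each of its numbered blocks, and no gate card is a passenger. In particular, every choice triple pilots a trick, so all savings are $0$ or $1$. Let $\mathcal C$ be the $r$ triples with saving $1$.

*The saving triples form a cover.* By these equalities, a seat that pilots $p$ tricks plays exactly $p$ cards from each of its numbered blocks in those tricks. It plays one in each trick. So the host of slot $\ell$ plays a block-$(\ell+1)$ card after its passenger, and the passenger lies in a block $\le\ell$. By Lemma A.1, $\mathcal C$ is an exact cover and the passenger of slot $\ell$ lies in block $\ell$.

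*The cover agrees with Falsifier.* An interrupted seat cannot play both gate cards in one trick, because her answer to its $g_i$ card exceeds its $g_i'$ card. It therefore pilots two tricks and lies outside $\mathcal C$.

Suppose Rule 2 was used for pair $i$. The seat that played the gate card pilots that trick. Its passenger lies in block $4i-3$ or $4i-1$, so it comes from a ring triple of $u_i$ and must be carried in a different trick. This seat also pilots two tricks. Then neither $P_i$ nor $Q_i$ lies in $\mathcal C$, which is impossible.

Thus Rule 1 was used for every pair. The ring triple that determined $u_i$ supplied a passenger, so it belongs to $\mathcal C$. So does the uninterrupted choice triple, whose value is Falsifier's reply. The assignment induced by $\mathcal C$ is therefore an outcome of Falsifier's winning strategy. It also satisfies $\varphi$, a contradiction.

The construction has polynomial size, and the largest opponent hand has $16$ cards. Since PSPACE is closed under complement, Theorem 5.1 follows. □

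### A.7 NP-hardness under re-entry

We reduce from exact cover by 3-sets, which is NP-complete (Garey & Johnson, 1979). Let $\mathcal S$ consist of $N\ge r$ triples on $E=3r$ elements. Order the deck as

$$\text{small cards}<\text{middle cards}<\text{weak stoppers}<\text{weak answers}<\text{block }1<\dots<\text{block }2E.$$

Each block consists of strong stoppers followed by one strong answer. The focal player leads. She holds $13N+1$ middle cards, $7(N-r)$ weak answers, and all $2E$ strong answers.

Each $S\in\mathcal S$ has a *group* of three consecutive seats:

- $U_S$ holds one strong stopper in each block of $\Lambda(S)$, and eight small cards called exits.
- $V_S$ holds seven weak stoppers and eight exits.
- $W_S$ holds seven small cards: one bottom card and six upper cards.

Within a group,

$$\text{exits of }U_S<\text{bottom card}<\text{exits of }V_S<\text{upper cards}.$$

All small cards of a later group lie below those of an earlier group.

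**A cover gives a win.** Given an exact cover $\mathcal C$, she *targets* the stoppers of $U_S$ for $S\in\mathcal C$ and those of $V_S$ for $S\notin\mathcal C$. Each target has a distinct higher answer as its partner.

She passes on untargeted stoppers. She answers a target with its partner if she still holds it. In every other situation, she plays her lowest card. These plays are legal: all her cards beat small cards, and if a target's partner was spent as her lowest card, all her remaining cards beat that target.

An opponent obtains the lead only through an untargeted stopper, at most once per stopper. A small card can be played only in a trick led by an opponent, before her first turn in that trick. Later groups have lower small cards, so it must come from the leader's own group.

Each group leads at most seven times, so $U_S$ and $V_S$ each keep an exit. If $S\notin\mathcal C$, the group leads at most six times, so $W_S$ keeps a card. If $S\in\mathcal C$, only $V_S$ leads, so $W_S$ keeps its bottom card. No opponent finishes, and she wins.

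**A win gives a cover.** Let the coalition play as follows. It answers each middle card with one unplayed stopper while any remain. An opponent on lead plays its lowest card. When $U_S$ or $V_S$ leads, $W_S$ follows with its lowest legal card, if it has one. Every other turn is a pass.

Suppose she wins against this strategy. All $13N$ stoppers appear as closing cards before her last middle card. She either beats each stopper with an answer or passes, in which case its holder leads.

We claim that, in each group, she beats all six strong stoppers or at least seven stoppers in total. Otherwise she passes on at least seven of them, including one of $U_S$. The first lead of $U_S$ is an exit, so $W_S$ then sheds its bottom card if it has not already done so.

While $W_S$ holds an upper card, it beats every exit of its group. During that time, $U_S$ and $V_S$ obtain the lead only through stoppers, and always have an exit to lead. If $W_S$ kept an upper card to the end, it would play on at least seven leads, although it has only six other cards. So $W_S$ finishes, a contradiction. This proves the claim.

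She has only $7N-r$ answers. At least $r$ groups therefore consume exactly six answers, all on strong stoppers. The $2E$ strong stoppers of $r$ such groups are beaten by the $2E$ strong answers, each from the same or a higher block. Lemma A.1 gives an exact cover. The largest opponent hand has $15$ cards, which proves Theorem 5.2. □

### A.8 Throw and denial labels

*Proof of Corollary 5.3.* Start from a position with the focal player on lead. Add a last seat whose only card is lower than all others. Let it own the table with a new card above the original deck. Give the focal player one card higher still, and make it her turn.

Passing loses, because the new seat leads and finishes. Her only other action is to play the new card. This restores the original position, with an extra seat that can never play.

The pass is therefore a throw exactly when she wins the original position. The card play is a denial exactly when she loses it. Theorems 5.1 and 5.2 give the lower bounds, and depth-first search computes both labels in polynomial space. □
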